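# How Often Should Random Decompositions be Redrawn in High Dimensional Bayesian Optimisation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziomek & Bou-Ammar (2023) proposed choosing the additive decomposition of a surrogate model at random, without consulting the data. Such a surrogate is wrong in almost every round, and the available regret bounds are at least linear in the horizon $T$. We ask whether a data-independent scheme can nevertheless be no-regret. The answer depends on how often the decomposition is redrawn. On a finite grid, redrawing $(\log T)^q$ times gives regret $T^{o(1)}$ for $q<1$, while for $q>1$ the regret can be linear. In particular, redrawing in every round can fail even if only two variables interact. The positive result follows from a self-correction property: once the optimum dominates the data, the upper-confidence bound rule keeps selecting it under any decomposition, however large the mismatch. We also give a data-independent scheme that is no-regret on $[0,1]^d$ for every tree-structured function in the squared exponential RKHS. Finally, we show that every data-independent scheme can need $d^{\Omega(d)}$ rounds to approach the optimum.

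## 1. Introduction

Additive surrogates are a leading way to scale Bayesian optimisation (BO) to many dimensions (Kandasamy et al., 2015; Rolland et al., 2018; Han et al., 2021). They require a decomposition of the black-box, which is usually learnt from data. Ziomek & Bou-Ammar (2023) observed that such learners can be misled. Their algorithm, RDUCB, instead draws a new random tree in every round.

Their analysis bounds regret through the total sup-norm mismatch between the black-box and the sampled models. That total grows linearly with time, so the bound cannot say whether RDUCB converges. There is also reason to doubt that any scheme of this kind converges. Since it never finds out which tree is right, it must spend most rounds on wrong ones, and the wrong models themselves would have to select the optimum.

We show that they can. All models are fitted to the same data, so the queries of a correct model influence its successors. Whether this influence lasts depends on how long each decomposition is kept.

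**Contributions:** We prove that frequent redrawing can give linear regret (Theorem 3.1). We then establish self-correction (Theorem 4.1) and use it to obtain no-regret schemes on grids (Theorem 4.2) and on the continuous cube (Theorem 4.4). To our knowledge, these are the first sublinear regret guarantees for data-independent tree decompositions. The transition occurs at a logarithmic number of redraws (Corollary 4.3), and the expected mismatch is identical on both sides of it. Our guarantees are asymptotic, and Proposition 4.5 shows that a long burn-in is unavoidable.

## 2. Background

### 2.1 Bayesian Optimisation with Decompositions

We maximise $f$ over $\mathcal X$, which is either $[0,1]^d$ or a *grid*, meaning a product of $d\ge2$ finite subsets of $\mathbb R$. A query $x_t$ returns $f(x_t)$ plus independent standard Gaussian noise. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

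**Additive Kernels:** A decomposition $g$ is a forest on $[d]$. Its components are its edges and isolated vertices. The kernel $k^g$ is the average over components of squared exponential kernels with a fixed length scale, and $\mathcal H^g$ is its reproducing kernel Hilbert space (RKHS). On a finite set, $\mathcal H^g$ contains every sum of functions of the components. In particular, it contains every *separable* function $\sum_i f_i(x_i)$.

We write $\gamma_T$ for the largest maximum information gain among these kernels. It is $O(d\log^3T)$ on the cube and $O(\log T)$ on a fixed grid (Srinivas et al., 2010; Rolland et al., 2018).

**Data-Independent Schemes:** A scheme is a random sequence $(g_t)$ in a class $\mathcal G$ of decompositions, drawn independently of $f$ and the data. After an initial design of $N$ points, we query
$$x_t\in\arg\max_x\ \mu^{g_t}_{t-1}(x)+\beta_t\,\sigma^{g_t}_{t-1}(x),$$
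where the posterior mean and standard deviation use all earlier observations. This is the form of upper-confidence bound (UCB) rule analysed by Ziomek & Bou-Ammar.

We assume that $\beta_t$ is positive, nondecreasing and polylogarithmic, with $\beta_t^2/\gamma_t\to\infty$. On a grid, this includes their experimental choice $\frac12\log 2t$.

**The Sampler of RDUCB:** Their Algorithm 2 joins the first vertex of its outer loop to $E$ other vertices and then returns. It therefore outputs a uniformly random *star* with $E$ edges. Their experiments use $E=\lfloor d/5\rfloor$.

### 2.2 Standard Facts

Fix $g$. Let $m_t$ minimise $\|h\|^2+\sum_{s\le t}(f-h)^2(x_s)$ over $h\in\mathcal H^g$, and let $\mathcal L_t$ be the minimum. Thus $m_t$ is the posterior mean for noiseless labels, and it is linear in $f$. Unless stated otherwise, the following facts do not require $f\in\mathcal H^g$.

**(F1)** By Zhdanov & Kalnishkan (2013),
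$$\mathcal L_t-\mathcal L_{t-1}=\frac{(f-m_{t-1})^2(x_t)}{1+\sigma_{t-1}^2(x_t)}.$$

**(F2)** With probability at least $1-p$, we have $|\mu_t-m_t|\le\sqrt{2\gamma_t+2\log(1/p)}\,\sigma_t$ everywhere and for all $t$ (Abbasi-Yadkori, 2012).

**(F3)** We have $\sigma_t(x)=\sup\{h(x):\|h\|^2+\sum_{s\le t}h(x_s)^2\le1\}$. Hence $\sigma_t^2(x)\le1/(1+j)$ after $j$ queries at $x$. If $f\in\mathcal H^g$, then $|f-m_t|\le\|f\|\sigma_t$.

**(F4)** We have $\sum_{t\le T}\sigma^2_{t-1}(x_t)\le3\gamma_T$ (Srinivas et al., 2010).

By (F2), almost surely every sufficiently late round satisfies
$$\beta_t\ge1\quad\text{and}\quad|\mu^g_{t-1}-m^g_{t-1}|\le\tfrac12\beta_t\sigma^g_{t-1}\quad\text{for all }g.\tag{1}$$

## 3. Misleading Random Decompositions

### 3.1 Challenges to Frequent Redrawing

Call a scheme *equidistributed* if, almost surely, each $g\in\mathcal G$ is used in a limiting fraction $1/|\mathcal G|$ of the rounds. RDUCB and round-robin are examples.

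**Theorem 3.1.** *Let $d$ be sufficiently large, let $\mathcal X=\{0,1\}^d$, and let $\mathcal G$ be the stars with $\lfloor d/5\rfloor$ edges. There is a function $f$, with a unique maximiser and only one interacting pair of variables, for which the following holds. For every equidistributed scheme, there are initial designs of size $N$ such that*
$$\Pr(R_T\ge3T\text{ for all }T\ge N)\to1\quad\text{as }N\to\infty.$$

A uniformly random design coincides with ours with positive probability. For every large $N$, it therefore also gives linear expected regret.

### 3.2 Where Does the Failure Come From?

In our example, the interacting pair is sampled in about a $0.4/d$ fraction of the rounds, and almost all of these rounds query the optimum. The other models fail to follow.

They see one rare point whose high value they cannot explain, and they credit that value to whichever edges they happen to contain. A wrong star therefore tests its own vertices. These tests are poor on average, so every individual move towards the optimum looks harmful. Different stars fail at different points, and together their failures outweigh the optimum.

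*Proof of Theorem 3.1.* (Sketch) We construct a query distribution that reproduces itself when each star maximises its least-squares fit. For nearly all stars the maximiser is strict, so noise and exploration do not dislodge it. Appendix A.2 gives the full proof. ∎

## 4. No Regret Without Learning

We now show what happens when the optimum makes up most of the data. Let $Z\subseteq\mathcal X$ be a grid, let $f$ be *any* function, and put $\Delta(z)=\max_Zf-f(z)$.

Suppose the maximisers on $Z$ form a product set $\prod_jZ_j^*$, for instance a single point. Let the nonzero values of $\Delta$ lie in $[\delta,D]$, where $0<\delta\le1\le D$. Define
$$\kappa=\frac{\delta}{dD},\qquad\theta=\frac{\kappa\delta}{16},\qquad W_t=\frac{\beta_t^2}{\theta^2}\min\{3\gamma_t,|Z|\},$$
$$h_Z(z)=\max_Zf-\frac\delta d\,\#\{j:z_j\notin Z_j^*\}.$$
The function $h_Z$ is separable, so every decomposition can represent it. It may approximate $f$ very poorly, but it satisfies
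$$0\le h_Z-f\le(1-\kappa)\Delta\quad\text{on }Z.\tag{2}$$

**Theorem 4.1 (Self-correction).** *Let $\tau_0\le\tau<T$. Suppose the queries in rounds $(\tau_0,T]$ lie in $Z$, and put $S_t=\sum_{\tau_0<s\le t}\Delta(x_s)^2$. Suppose rounds $(\tau,T]$ satisfy (1) and maximise over $Z$ the UCB of one arbitrary decomposition $g$. Let $h\in\mathcal H^g$ equal $h_Z$ on $Z$, and let $A$ satisfy*
$$\|h\|^2+\sum_{s\le\tau_0}(f-h)^2(x_s)\le\mathcal L_{\tau_0}+A.$$
*Put $U_t=\frac2\kappa(A+S_\tau+D^2W_t)$. If $U_t\le\theta^2(t-\tau_0)$ for all $t\in[\tau,T)$, then $S_t\le U_t$ for all $t\in[\tau,T]$.*

The regret relative to $Z$ in rounds $(\tau_0,t]$ is at most $S_t/\delta$. When $\tau_0=0$, we can take $A=\|h\|^2$. A change of decomposition thus multiplies the past squared regret by at most $2dD/\delta$ and adds a polylogarithmic term, however long the new decomposition is kept. The mismatch does not appear.

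*Proof.* (Sketch) A heavily sampled optimum is fitted accurately, so any suboptimal query with a small bonus is overestimated by nearly its whole gap. By (F1), it raises $\mathcal L_t$ by nearly $\Delta^2$. By (2), the competitor $h$ pays at most $(1-\kappa)^2\Delta^2$. Since $\mathcal L_t$ is a minimum, such queries must be rare. Appendix A.3 gives the full proof. ∎

### 4.1 Algorithm: Lazy Random Decompositions

To use Theorem 4.1, we need a correct decomposition to be kept until it dominates the data. We cannot tell which one is correct, so Algorithm 1 gives every draw this opportunity.

> **Algorithm 1** Lazy RDUCB
>
> 1. **Inputs:** class $\mathcal G$, bonuses $\beta_t$, epoch ends $0=T_0\le T_1\le\cdots$
> 2. **for** $j=1,2,\dots$ **do**
> 3. &emsp;Draw $g$ uniformly from $\mathcal G$
> 4. &emsp;In each round $t\in(T_{j-1},T_j]$ with $t>N$, fit $k^g$ to all data and query the UCB maximiser

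**Theorem 4.2.** *Let $\mathcal X$ be a grid, and let $f\in\mathcal H^{g^*}$ for some $g^*\in\mathcal G$. Suppose the maximisers of $f$ form a product set and $T_j/T_{j-1}\to\infty$. For every initial design, Algorithm 1 almost surely satisfies*
$$R_T=O\big((4/\kappa)^{J(T)}\beta_T^2\big)\le T^{o(1)},$$
*where $J(T)$ is the index of the epoch containing round $T$ and the implied constant is random.*

*Proof.* (Sketch) One late correct epoch makes the optimum dominant. After that, the data grow faster than Theorem 4.1 allows the regret to grow, even if every later draw is wrong. See Appendix A.4. ∎

With $J(T)=o(\log\log T)$ and $\beta_t^2\sim\log t\log\log t$, the regret is at most $(\log T)^{1+o(1)}$. This is nearly the logarithmic rate of a well-specified finite-armed bandit.

### 4.2 Analysing Redrawing Rules

**Corollary 4.3.** *Run Algorithm 1 with $T_j=\lceil\exp(j^{1/q})\rceil$, so that it redraws about $(\log T)^q$ times.*

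1. *If $0<q<1$, then almost surely $R_T\le\exp(O(\log^qT))$ for every $f$ covered by Theorem 4.2 and every initial design.*
2. *If $q>1$, the conclusion of Theorem 3.1 holds for the class and function given there.*

*Proof.* Part 1 follows from Theorem 4.2. For $q>1$, the longest of the first $j$ epochs has length $O(j^{1/q-1}T_j)$. By Hoeffding's inequality, the frequency of a decomposition at time $T_j$ deviates by $\varepsilon$ with probability at most $2\exp(-\Omega(\varepsilon^2j^{1-1/q}))$. This is summable and $T_j/T_{j-1}\to1$, so the scheme is equidistributed. ∎

Part 1 covers the function of Theorem 3.1. Moreover, $g_t$ is uniform in every round for every $q$, so expected mismatch cannot distinguish the two cases.

**Continuous Domains:** Decomposition methods maximise their acquisitions over grids. If these grids are also chosen at random, we need no assumption on gaps or maximisers.

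**Theorem 4.4.** *Let $\mathcal X=[0,1]^d$, and let $\mathcal G$ be any class of forests. There is a random sequence of grids and decompositions in $\mathcal G$, independent of $f$ and the data, with the following property. For every $g^*\in\mathcal G$ and $f\in\mathcal H^{g^*}$, maximising the UCB over the current grid gives $R_T/T\to0$ almost surely.*

*Proof.* (Sketch) A fresh random grid shares no coordinate value with earlier grids, so an additive model can fit the old and new data separately. On each grid, we run through $\mathcal G$ with growing epochs and keep the last decomposition, whether or not it is correct. See Appendix A.5. ∎

**The Burn-In:** These schemes wait for a correct draw. In the worst case, no data-independent scheme avoids a long wait.

**Proposition 4.5.** *Fix a polylogarithmic sequence $\beta_t$. There is a constant $C$ such that the following holds on $\{-1,0,1\}^d$ with $N=d^C$ uniformly random initial points. For every scheme of forests, some path-structured $f$ has a unique maximiser, satisfies $|f|\le3d$, and makes each of the first $d^{d/5}$ queries incur regret at least $1$ with probability $1-o(1)$ as $d\to\infty$.*

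The proof is in Appendix A.6.

## 5. Related Work

**Misspecified bandit methods** pay a term linear in $T$ for a fixed sup-norm error (Bogunovic & Krause, 2021). Maran & Szepesvári (2026) reduce its coefficient, but the term remains. Ghosh et al. (2017) show that a single wrong model can cause linear regret. In Theorem 3.1, failure persists although correct models are used at a constant rate.

**Benign misspecification** is the closest line of work. Inequality (2) is the gap-adjusted condition of Liu et al. (2023; 2025) with parameter $1-\kappa$, and their proofs also bound regret in terms of itself. They require a parameter of order at most $1/\sqrt{\text{feature dimension}}$. Theorem 4.1 allows it to be arbitrarily close to one, at the price of a warm start. Banerjee & Gopalan (2023) require every weighted least-squares fit to select the optimum. Lemma A.2 shows that this fails for a function covered by Theorem 4.2.

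**Model selection methods** use observed rewards to compare candidates (Pacchiano et al., 2020; Kassraie et al., 2023). Berkenkamp et al. (2019) enlarge the model until it is correct. Our schemes do neither.

**Proof ideas.** Theorem 4.1 adapts the mistake-bound argument of the second-order perceptron (Cesa-Bianchi et al., 2005). The distribution behind Theorem 3.1 is a many-model analogue of a Berk–Nash equilibrium (Esponda & Pouzo, 2016).

## 6. Discussion & Future Work

Random decompositions suffice for no regret, provided they are redrawn slowly. This is a statement about data-independent schemes, and we do not claim that Algorithm 1 is competitive at practical budgets. Our proof may wait about $|\mathcal G|$ epochs, which for spanning trees is far longer than the lower bound in Proposition 4.5.

We analysed the exact UCB with fixed hyperparameters, whereas the RDUCB implementation sums componentwise bonuses. Our counterexample uses its star sampler. The case $q=1$, frequent redrawing of uniform spanning trees, and rates on continuous domains remain open.

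## A. Proofs of Theoretical Results

### A.1 Bounded Fits

**Lemma A.1.** *For each $g$ and finite set $Y$, there is a constant $Q$ such that $\max_Y|m_t|\le Q\max_Y|f|$ for every $f$ and every sequence of queries in $Y$.*

*Proof.* Work in an orthonormal basis of the span of the feature vectors of $Y$. Then $m_t$ solves a weighted least-squares problem whose rows are those feature vectors and the rows of the identity. Only the weights depend on the queries. A full-rank weighted least-squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal & Teboulle, 1990). There are finitely many such solutions, and each is linear in $f$. ∎

### A.2 Proof of Theorem 3.1

We choose constants $n,d,H,N$ sufficiently large, in that order. Put $\chi_i=(5x_i-1)/2\in\{-\frac12,2\}$ and
$$f=\chi_1\chi_2+\frac1{30n}\sum_{i\le n}\chi_i+\frac6{5n}(\chi_1+\chi_2)-H\sum_{i>n}x_i.$$
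Identify the face $F=\{x:x_i=0\text{ for }i>n\}$ with $\{0,1\}^n$. The unique maximiser is $\mathbf1\in F$, and $f(\mathbf1)-f(\mathbf0)\ge15/4$. Let $\mathbb E$ denote expectation on $F$ with independent Bernoulli$(1/5)$ coordinates. Products of distinct $\chi_i$ are orthonormal under $\mathbb E$.

Consider a star $g$ with centre $c$. If $c\le n$, let $L$ be its set of leaves in $[n]$. Otherwise put $L=\emptyset$ and omit the terms involving $\chi_c$ below. On $F$, the space $\mathcal H^g$ has the basis
$$\mathcal B=\{1\}\cup\{\chi_i:i\le n\}\cup\{\chi_c\chi_j:j\in L\}.$$

Assign to $g$ a point $x(g)\in F$:

- If $c>n$, let $x(g)=\mathbf0$.
- If $\{1,2\}$ is an edge, let $x(g)=\mathbf1$.
- Otherwise, let $x(g)$ be the indicator of $\{c\}\cup L$.

Call $g$ *atypical* if the last case applies and $|L|<n/10$, and *typical* otherwise.

Let $p^*$ be the law of $x(g)$ for a uniform star. The event $c\le n$ has probability $n/d$. Given this event, $L$ converges as $d\to\infty$ to a Bernoulli$(1/5)$ subset of $[n]\setminus\{c\}$. The conditional law of $x(g)$ therefore converges to the measure
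$$\nu(\psi)=\mathbb E\Big[\Big(1+\frac2n\sum_{i\le n}\chi_i\Big)\psi\Big]+\frac2{5n}\Big(\psi(\mathbf1)-\mathbb E[\psi\mid x_1=x_2=1]\Big).$$
Take $d\ge10n$ so large that the conditional law is within $n^{-4}$ of $\nu$ in $\ell_1$. By the Chernoff bound, we may also assume that atypical stars have conditional probability at most $n^{-4}$.

Call a nonnegative measure $\nu'$ on $F$ *near* if $\nu'=\nu+\omega\,\delta_{\mathbf0}+e$, where $\delta_{\mathbf 0}$ is the point mass at $\mathbf 0$, $\omega\ge1$ and $\|e\|_1\le n^{-3}$.

**Lemma A.2.** *For large $n$, every star and every near $\nu'$, the Gram matrix of $\mathcal B$ under $\nu'$ is at least $I/2$. If $g$ is typical, $x(g)$ is the unique maximiser on $F$ of the $\nu'$-least-squares fit of $f$ in $\operatorname{span}\mathcal B$.*

*Proof.* All implied constants in this proof are absolute. The Gram matrix has entries
$$\nu'(\phi\psi)=1_{\phi=\psi}+\frac{P_{\phi\psi}}n+\frac2{5n}\phi(\mathbf1)\psi(\mathbf1)+\omega\,\phi(\mathbf0)\psi(\mathbf0),$$
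where
$$P_{\phi\psi}=2\,\mathbb E\Big[\phi\psi\sum_i\chi_i\Big]-\frac25\mathbb E[\phi\psi\mid x_1=x_2=1]+n\,e(\phi\psi).$$
The first term of $P_{\phi\psi}$ vanishes unless the index sets of $\phi$ and $\psi$ have symmetric difference of size at most one. The second vanishes unless they agree outside $\{1,2\}$. Both are $O(1)$, and the third is $O(n^{-2})$.

Hence the rows of $P$ indexed by $1$ and $\chi_c$ have Euclidean norm $O(\sqrt n)$, and all other rows have norm $O(1)$. So $\|P\|_F=O(\sqrt n)$ and $I+P/n\succeq I/2$, which proves the first claim.

If $\{1,2\}$ is an edge, the fit is $f$ and we are done. Otherwise, let $r=\chi_1\chi_2+\sum_{\phi\in\mathcal B}u_\phi\phi$ be the least-squares residual of $\chi_1\chi_2$. The fit of $f$ is then $f-r$. Put $\rho=r(\mathbf1)$ and $\lambda=n\omega\,r(\mathbf0)$. The normal equations are
$$nu_\phi+(Pu)_\phi=-w_\phi-\tfrac25\rho\,\phi(\mathbf1)-\lambda\,\phi(\mathbf0),$$
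where $w_\phi$ is given by the formula for $P_{\phi\psi}$ with $\psi=\chi_1\chi_2$. Up to $O(n^{-2})$, we have $w_\phi=2-\frac{16}5=-\frac65$ for $\phi\in\{\chi_1,\chi_2\}$, $w_1=-\frac85$, and $w_\phi=0$ otherwise.

Let $\Lambda=1+|\rho|+|\lambda|$ and $\varepsilon=\Lambda/\sqrt n$. The right-hand side has Euclidean norm $O(\Lambda\sqrt n)$, so $\|u\|_2=O(\varepsilon)$. Put $a=\lambda/2-4\rho/5$ and $b=\lambda/4+8\rho/5$. The row bounds give
$$nu_{\chi_i}=a+\tfrac65\,1_{i\le2}+O(\varepsilon)\quad(i\ne c),\qquad nu_{\chi_c\chi_j}=-b+O(\varepsilon),$$
while $nu_1$ and $nu_{\chi_c}$ are $O(\Lambda)$.

Let $\alpha=|L|/n$. Evaluating $r$ at $\mathbf0$, where $|r(\mathbf0)|\le\Lambda/n$, and at $\mathbf1$ gives
$$2a+\alpha b=1+O(\varepsilon),\qquad\rho=4+2a-4\alpha b+O(\varepsilon).$$
By definition, $2b-a=4\rho$. Solving these three equations yields
$$a=\frac2{4+41\alpha}+O(\varepsilon),\qquad b=\frac{41}{4+41\alpha}+O(\varepsilon).$$
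Since $\rho$ and $\lambda$ are linear in $a$ and $b$, we obtain $\Lambda=O(1+\Lambda/\sqrt n)$. Hence $\Lambda=O(1)$ and $\varepsilon=o(1)$. Up to an additive constant,
$$n(f-r)=O(1)\,\chi_c+\sum_{i\ne c}\Big(\frac1{30}-a+o(1)\Big)\chi_i+\sum_{j\in L}(b+o(1))\chi_c\chi_j.$$

Here $a\ge\frac2{45}-o(1)$, where $\frac2{45}>\frac1{30}$, and $b=\frac{41}2a+o(1)$. Coordinates outside $\{c\}\cup L$ therefore have negative coefficients, which settles the case $c>n$. For $c\le n$, each leaf has a negative coefficient when $x_c=0$ and a positive one when $x_c=1$. The only candidates are thus $\mathbf0$ and $x(g)$. The value of $n(f-r)$ at $x(g)$ exceeds its value at $\mathbf 0$ by
$$|L|\Big(\frac{15}4b+\frac52\Big(\frac1{30}-a\Big)+o(1)\Big)-O(1)\ge3|L|-O(1)>0.\qquad∎$$

We now follow the algorithm. Let $\pi_t$ be the counting measure of those among the first $t$ queries that lie in $F$. Choose the initial design in $F$ with $\pi_N/N\to p^*$.

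With probability tending to one as $N\to\infty$, two events hold for all $t>N$. First, (1) holds. Second, the counts of the stars in rounds $(N,t]$ are within $\frac ndn^{-4}t$ of uniform in $\ell_1$. We work on these events.

**Queries outside $F$ are rare.** Apply Lemma A.1 to $\chi_1\chi_2$ and (F3) to the separable remainder of $f$. For large $N$, this gives $|\mu_{t-1}-f|\le C_0+\beta_t\sigma_{t-1}$ for every star, where $C_0$ does not depend on $H$.

Take $H=2C_0+2$. Comparison with the UCB at $\mathbf1$ shows that a point $x\notin F$ is queried only if $\beta_t\sigma_{t-1}(x)\ge1$. By (F3), at most $2^d\beta_t^2$ of the first $t$ queries leave $F$.

**Typical stars query their assigned points.** Suppose $\frac d{nt}\pi_t$ is near. The Gram bound and (F3) give $\sigma_t=O(t^{-1/2})$ on $F$. Let $m^\circ$ be the least-squares fit under this measure, extended to be constant in the coordinates $i>n$. It lies in $\mathcal H^g$, with norm bounded independently of $t$. Pythagoras' theorem and the optimality of $m_t$ give
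$$\pi_t\big((m_t-m^\circ)^2\big)\le\|m^\circ\|^2+\sum_{s\le t:\,x_s\notin F}(f-m^\circ)^2(x_s)=O(\beta_t^2).$$
So the next UCB is within $O(\beta_{t+1}/\sqrt t)$ of $m^\circ$ on $F$.

Near measures of mass at most $d/n$ form a compact set, on which the fit is continuous. The maximisers in Lemma A.2 therefore have a uniform margin. For large $N$, a typical star either queries $x(g)$ in round $t+1$ or leaves $F$.

**Induction.** The measure $\frac d{nN}\pi_N$ is near. Suppose nearness holds before time $t$. Then $\pi_t$ differs from $tp^*$ only through the initial rounding, the deviation of the star counts, atypical stars and queries outside $F$. Hence
$$\frac d{nt}\|\pi_t-tp^*\|_1\le O(n^{-4})+o(1),$$
where the implied constant is absolute and $o(1)$ is uniform over $t\ge N$ as $N\to\infty$. So $\frac d{nt}\pi_t$ is near, with $\omega=d/n-1$.

Consequently $\pi_t(\mathbf0)\ge(1-2n/d)t\ge\frac45t$ for all $t\ge N$, and $R_t\ge3t$. ∎

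### A.3 Proof of Theorem 4.1

Using $h$ as a competitor and applying (2) gives
$$\mathcal L_s-\mathcal L_{\tau_0}\le A+(1-\kappa)^2S_s\qquad(\tau_0\le s\le T).\tag{3}$$
Call a round $s>\tau$ *wide* if $\beta_s\sigma_{s-1}(x_s)>\theta$. By (F3) and (F4), at most $W_t$ rounds up to time $t$ are wide.

Since $A\ge0$, we have $S_\tau\le U_\tau$. Suppose that $S_s\le U_s$ for all $s\in[\tau,t)$, and fix such an $s$. The number of rounds in $(\tau_0,s]$ that query a maximiser is at least
$$s-\tau_0-U_s/\delta^2\ge(s-\tau_0)/2.$$
The squared norm of $m_s$ and its errors in the first $\tau_0$ rounds contribute at least $\mathcal L_{\tau_0}$ to $\mathcal L_s$. Its squared errors in the later rounds therefore sum to at most
$$\mathcal L_s-\mathcal L_{\tau_0}\le2U_s\le2\theta^2(s-\tau_0).$$
Hence some maximiser $z$ has $m_s(z)\ge\max_Zf-2\theta$.

If round $s+1$ is not wide, comparing the UCB at $x_{s+1}$ and at $z$ through (1) gives
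$$m_s(x_{s+1})\ge\max_Zf-4\theta=\max_Zf-\kappa\delta/4.$$
If also $\Delta=\Delta(x_{s+1})>0$, then $(m_s-f)(x_{s+1})\ge(1-\kappa/4)\Delta$. Since $\sigma_s^2(x_{s+1})\le\theta^2\le\kappa/2$, (F1) yields
$$\mathcal L_{s+1}-\mathcal L_s\ge\frac{(1-\kappa/4)^2}{1+\kappa/2}\Delta^2\ge(1-\kappa)\Delta^2.$$
All other increments are nonnegative. Summing over $s$ and using (3),
$$(1-\kappa)(S_t-S_\tau-D^2W_t)\le A+(1-\kappa)^2S_t.$$
Thus $\kappa(1-\kappa)S_t\le A+S_\tau+D^2W_t$. As $\kappa\le1/2$, this gives $S_t\le U_t$. ∎

### A.4 Proof of Theorem 4.2

First consider an epoch that starts after round $\tau$, uses $g^*$, and is late enough that (1) holds and $\beta_t\ge2\|f\|$. By (F3), each of its rounds has $\Delta(x_t)\le2\beta_t\sigma_{t-1}(x_t)$. Since $2\theta<\delta$, only wide rounds are suboptimal. Throughout the epoch,
$$S_t\le S_\tau+D^2W_t.\tag{4}$$

Take $Z=\mathcal X$, $\tau_0=0$ and $A=\max_g\|h_Z\|_{\mathcal H^g}^2$. Put $C=4/\kappa$ and $V_t=A+D^2W_t=O(\beta_t^2)$. Almost surely, $g^*$ is drawn infinitely often. Let $i$ be a sufficiently late epoch that uses it. We claim that
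$$S_t\le C^{j-i}(D^2T_{i-1}+V_t)\qquad(j\ge i,\ T_{j-1}\le t\le T_j).\tag{5}$$

For $j=i$, this follows from (4). For $j>i$, take $\tau=T_{j-1}$. By the induction hypothesis, $U_t$ is at most the right-hand side of (5).

Let $\varrho=\inf_{l\ge i}T_l/T_{l-1}$, so that $t\ge\varrho^{j-i}T_{i-1}$. For large $i$ we have $V_t\le\sqrt t$, and $\varrho$ is as large as we wish. Therefore
$$\frac{U_t}t\le D^2(C/\varrho)^{j-i}+(C/\sqrt\varrho)^{j-i}\le\theta^2.$$
Theorem 4.1 now proves (5). Finally, $R_T\le S_T/\delta$, and $T_j/T_{j-1}\to\infty$ implies $J(T)=o(\log T)$. ∎

### A.5 Proof of Theorem 4.4

**The Grids:** Let $Z_i$ be a product of $d$ sets, each consisting of $i$ independent uniform points of $[0,1]$. Draw all grids in advance, and place any initial design in $Z_1$. Almost surely, different grids share no coordinate value. By Borel–Cantelli and continuity, also $\max_{Z_i}f\to\max f$ almost surely.

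Functions in $\mathcal H^{g^*}$ extend to real-analytic functions on $\mathbb R^d$. We use the standard sublevel estimate: a nonzero real-analytic $\Phi$ satisfies $\operatorname{vol}\{|\Phi|\le\varepsilon\}\le C\varepsilon^a$ on the unit cube, for some $C,a>0$. It follows from the one-dimensional estimate (Carbery et al., 1999) by compactness, since near each point some directional derivative of some order is bounded away from zero.

Take two points of $Z_i$ that differ in a coordinate on which $f$ depends. The difference of their values is one of finitely many nonzero analytic functions of independent uniform variables. The probability that any such difference is below $e^{-i}$ in absolute value is thus $O(i^{2d}e^{-ai})$, which is summable.

For all large $i$, the maximisers on $Z_i$ therefore form a product set, and we may take $\delta=e^{-i}$ and $D=1+2\|f\|_\infty$.

**The Old Data:** Suppose the first $\tau_0$ queries lie in $Y=\bigcup_{l<i}Z_l$, and fix any $g$. Define $h=m^g_{\tau_0}$ on $Y$ and $h=h_{Z_i}$ on $Z_i$. The projections of $Y$ and $Z_i$ to every component are disjoint, so $h$ is a sum of functions of the components.

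By Lemma A.1 and equivalence of norms in finite dimension, $h$ extends to an element of $\mathcal H^g$ with
$$\|h\|^2\le A:=Q_i(1+\|f\|_\infty)^2,$$
where $Q_i$ depends only on the kernels and $Z_1,\dots,Z_i$. Moreover, $\sum_{s\le\tau_0}(f-h)^2(x_s)\le\mathcal L_{\tau_0}$. So this $A$ is valid in Theorem 4.1.

**The Schedule:** Enumerate $\mathcal G=\{g^1,\dots,g^M\}$. Stage $i$ uses $Z_i$ in rounds $(t_i,t_{i+1}]$, where $t_1=N$ and
$$t_i=2t_{i-1}+\lceil\exp(e^i+Q_i)\rceil\qquad(i\ge2).$$
The stage starts with $g^1$. For each $j<M$, it switches from $g^j$ to $g^{j+1}$ after round $t_i+\lfloor t_i^{j/(M+1)}\rfloor$. None of these choices depends on $f$ or the observations.

**The Regret:** Fix a large $i$, and put $\tau_0=t_i$. Throughout stage $i$, the quantities $1/\delta$, $1/\kappa$, $1/\theta$, $A$ and $W_t$ are at most $(\log t)^{O(1)}$, uniformly in $i$. Let $g^l=g^*$. The trivial bound before its epoch and (4) during it give
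$$S_t\le\tau_0^{(l-1)/(M+1)}(\log t)^{O(1)}.\tag{6}$$

From the end of that epoch onwards, $s=t-\tau_0\ge\lfloor\tau_0^{l/(M+1)}\rfloor$, so $\log t=O(\log s)$. In the next epoch, $U_t$ also has the form (6), and hence
$$U_t\le s^{1-1/l}(\log s)^{O(1)}\le\theta^2s.$$
Theorem 4.1 extends (6) through that epoch, with a larger exponent on the logarithm. After at most $M$ applications, (6) holds throughout the stage.

There are $O(\log\log T)$ stages up to time $T$. The total regret relative to the grids is therefore at most $T^{M/(M+1)}(\log T)^{O(1)}$, plus a finite contribution from the early stages. Since $\max_{Z_i}f\to\max f$, the discretisation adds $o(T)$. ∎

### A.6 Proof of Proposition 4.5

Let $k=\lfloor d/4\rfloor$ and $T=d^{d/5}$. For a uniformly random Hamiltonian path $g^*$, put
$$f(x)=-\sum_ix_i^2+\frac{x_1}{2k}+\Big(1+\frac1k\Big)\sum_{\{i,j\}\in g^*}x_ix_j.$$
Ignoring the linear term, a maximal segment of $m$ nonzero coordinates contributes at most $(m-1)/k-1$. So the all-ones point is the unique maximiser, with value at least $2$ for large $d$. A uniform point has $f>0$ with probability $e^{-\Omega(d)}$, by the bounded differences inequality. With probability $1-o(1)$, all initial points therefore have regret at least $1$.

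A forest contains at most $d^2$ directed paths. The probability that one of the first $T$ decompositions contains a segment of $g^*$ with $k+1$ vertices is thus at most $Td^3(2/d)^{k+1}=o(1)$. Fix a path $g^*$ for which this bound holds, and assume that no such segment occurs.

For each decomposition $g$ used, obtain $f_g$ from $f$ by deleting the interactions outside $g$. Then $f_g(\mathbf0)=0$ and $f_g\le-1/(2k)$ elsewhere. The remainder $r=f-f_g$ vanishes at $\mathbf0$ and is orthogonal to $\mathcal H^g$ under the uniform law.

Sums of pairwise functions have an orthonormal basis of $O(d^2)$ bounded functions. By Hoeffding's inequality, with probability $1-o(1)$, all such sums $h,h'$ satisfy
$$|\langle h,h'\rangle_N-\langle h,h'\rangle|\le\eta\|h\|_2\|h'\|_2,\qquad\eta=O(d^{5/2}/\sqrt N).$$
Here $\langle\cdot,\cdot\rangle_N$ averages over the initial design, and the other quantities use the uniform law. Since $\|h\|_\infty=O(d)\|h\|_2$, (F3) gives $\sigma_t=O(d/\sqrt N)$ for $t\ge N$.

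Suppose all queries in $(N,t]$ equal $\mathbf0$, and let $m$ be the noiseless fit of $r$. Because $r(\mathbf0)=0$, its normal equation gives
$$(1-\eta)\|m\|_2^2\le\langle m,m\rangle_N\le\langle r,m\rangle_N\le\eta\|r\|_2\|m\|_2.$$
Hence $\|m\|_\infty\le d^{O(1)}/\sqrt N$.

The quantities $\|f_g\|_{\mathcal H^g}$, $\gamma_T$, $\beta_T$ and the logarithm of the number of forests are all $d^{O(1)}$. By (F2) and (F3), with probability $1-o(1)$ the next UCB is uniformly within $d^{O(1)}/\sqrt N$ of $f_g$, simultaneously for all $g$ and all such $t<T$.

For large $C$, this error is below $1/(4k)$, so the next query is again $\mathbf0$. Induction on $t$ completes the proof. ∎
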